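# AN ACTIVE SET ALGORITHM WITH A UNIFORM BOUND ON RESTARTS FOR BOX CONSTRAINED POLYNOMIAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active set algorithm of Hager and Zhang stops restarting its unconstrained solver if the iterates converge to a stationary point that is nondegenerate or satisfies the strong second-order sufficient condition. A new branching rule is introduced which retains this property and also admits global, explicit bounds. If the cost function is a polynomial of degree at most $D$ on a box in $\mathbb R^n$, then the entire run contains at most $2\pi n^2(2D+3)^{n-1}$ accepted gradient projection steps, with at most $n+1$ starts of the solver between two of them. The bound is independent of the coefficients, the box, the starting point, the tolerance, and the solver, which need only be monotone and stay on its face. No convergence, nondegeneracy, or second-order hypothesis is used. Uniform bounds also hold on polyhedra and for definable families of $C^1$ functions. When the iterates are bounded, a stationary point is approached, and for a $C^r$ cost function, $r\ge2$, tolerance $\epsilon$ is reached after $O(\epsilon^{-2(n-1)/r})$ accepted gradient projection steps. Examples with specially constructed solvers show that the orders $D^{n-1}$ and, for $r\ge n$, $\epsilon^{-2(n-1)/r}$ are optimal within a class of two-phase methods.

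**Key words.** active set algorithm, box constrained optimization, gradient projection, degenerate optimization, polynomial optimization, near-critical values

**AMS subject classifications.** 90C26, 90C30, 90C60, 14P10

## 1. Introduction

We consider the problem

$$\min\{f(x):x\in\Omega\},\tag{1.1}$$

in which $\Omega\subset\mathbb R^n$ is a nonempty polyhedron and $f$ is continuously differentiable on an open set containing $\Omega$. The case of main interest is a box $\{x: l\le x\le u\}$ with $l<u$ and infinite bounds allowed.

Polynomial costs over boxes arise in nonconvex quadratic programming and in nonnegative matrix and tensor factorization. An active set method for such a problem runs an unconstrained algorithm (UA) on a face of $\Omega$ and interrupts it from time to time to change the face. An interruption typically discards the conjugate directions or the curvature information that the UA has collected. It is therefore natural to ask how many restarts can occur.

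We first review what is known. Polyak's method for convex quadratics [22] terminates because it minimizes exactly on a face before leaving it. The same reasoning applies to any polynomial if faces are left only at exact critical points, since there are finitely many critical values. In practice a face must be left earlier. For convex problems, Friedlander and Martínez [16] gave an inexact rule that excludes a return to the abandoned face. For strictly convex quadratics, finite termination was proved by Moré and Toraldo [21] in the nondegenerate case, and by Dostál [12] and di Serafino et al. [10] in the degenerate case. For general cost functions, see the identification theory of Burke and Moré [6, 7] and the method of Birgin and Martínez [3].

The work closest to ours is the active set algorithm (ASA) of Hager and Zhang [17]. Suppose that its iterates converge to $x^*$. By [17, Thms. 5.1 and 5.7], the ASA eventually executes only the UA, without restarts, if $x^*$ is nondegenerate, or if $f$ is $C^2$ and the strong second-order sufficient condition holds at $x^*$. The extension to polyhedra [18] also assumes linear independence in the degenerate case. These theorems do not bound the number of restarts, and their hypotheses concern the unknown limit.

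Quantitative results have appeared since. The identification bounds in [5, 9] depend on constants of the instance, such as a complementarity margin or a modulus of metric subregularity. Birgin, Grapiglia, and Marcondes [2] bound the oracle calls of nonconvex active set methods by $O(n\epsilon^{-2})$ and $O(n|\log\epsilon|\epsilon^{-3/2})$, which grow as the tolerance $\epsilon$ decreases. Superpolynomial lower bounds in the dimension, for the classical active set method with polynomial objectives, are given in [1, 11].

The method studied here, the threshold active set algorithm (TASA), uses the two building blocks of the ASA with a different branching rule. It keeps a nonincreasing threshold $\tau$. A gradient projection step is accepted only if it lowers $f$ by at least $\tau$ while a weighted norm of the gradient on the current face is below $\tau$. We call an accepted step a *return*. Our main result, Theorem 6.2, states that for a polynomial of degree at most $D$ on a box,

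$$\text{number of returns}\ \le\ 2\pi n^2(2D+3)^{n-1}.\tag{1.2}$$

This covers the whole run, even with $\epsilon=0$. The stationary points may be degenerate, singular, or nonisolated, and the algorithm does not know $D$. We know of no earlier bound depending only on degree and dimension for a method that solves nonconvex face problems inexactly.

The same algorithm has a uniform bound on every polyhedron and over every definable family of $C^1$ functions. For a $C^r$ function, $r\ge2$, and bounded iterates, it makes $O(\epsilon^{-2(n-1)/r})$ returns. It also retains the conclusions of [17, Thms. 5.1 and 5.7], with the ordinary second-order condition in place of the strong one.

For a class of two-phase methods that includes the TASA, and with a worst-case UA, we show that $(D-1)^{n-1}$ gradient projection steps can be necessary, that the exponent $2(n-1)/r$ is exact for $r\ge n$, and that a $C^\infty$ function can require infinitely many such steps. Some change in the rules of [17] is needed, since the ASA itself can fail to settle for a quartic in two variables.

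Our bounds count restarts and not UA iterations. The TASA may also compute trial points that it discards without disturbing the UA. There are $O(\log(1/\epsilon))$ of these when the iterates are bounded and the gradient is locally Lipschitz continuous.

Several ideas are borrowed. Weighing the gain from leaving a face against the gradient inside it goes back to [16]. Yomdin [24, 25] showed that the values taken by a polynomial where its gradient has norm at most $\gamma$, in a ball of radius $R$, are covered by a bounded number of intervals of length $\gamma R$. He passed from this to $C^r$ functions by Taylor approximation, as we do in section 6.3. Our counting lemma, Lemma 6.1, treats all scales $\gamma$ at once and needs no ball. Its proof uses the *talweg* of Kurdyka and D'Acunto [8, 19], the curve along which the gradient is smallest on each level set. Weighted gradients are used to control behavior at infinity in [20]. The $C^r$ example in section 7 is of the type introduced by Whitney [23]; see also [24].

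Sections 2 and 3 describe the gradient projection step and the TASA. Global and local convergence are treated in sections 4 and 5. Section 6 bounds the number of restarts, and section 7 gives the lower bounds. The appendix contains the example for the ASA.

Our notation is as follows. The norm $\|\cdot\|$ is Euclidean, $g(x)$ is the gradient of $f$ as a column vector, and $P$ is the projection onto $\Omega$. Faces are closed and nonempty, and $\Omega$ is itself a face. For $x\in\Omega$, $F(x)$ is the face whose relative interior contains $x$. The subspace parallel to a face $F$ is $V(F)$, and $\Pi_F$ is the orthogonal projector onto $V(F)$. The cardinality of a set $S$ is $|S|$.

## 2. The gradient projection step

For $x\in\Omega$ and $\alpha>0$, put

$$d^\alpha(x)=P(x-\alpha g(x))-x,\qquad E(x)=\|d^1(x)\|,\qquad e(x)=\|\Pi_{F(x)}g(x)\|.$$

For a box, $e(x)$ is the norm of the gradient with respect to the free variables.

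**Proposition 2.1.** *Let $x\in\Omega$ and $\alpha>0$.*

- P1. *$E$ is continuous, and $E(x)=0$ if and only if $x$ is stationary for (1.1).*
- P2. *$g(x)^{\mathsf T}d^\alpha(x)\le-\|d^\alpha(x)\|^2/\alpha$.*
- P3. *$\min\{1,\alpha\}E(x)\le\|d^\alpha(x)\|\le\alpha\|g(x)\|$.*
- P4. *If $F(x)=\Omega$, then $E(x)\le e(x)$.*

*Proof.* P1–P3 follow from [17, Prop. 2.1]. For P4, the vector $g(x)-\Pi_\Omega g(x)$ is orthogonal to $V(\Omega)$, so $P(x-g(x))=P(x-\Pi_\Omega g(x))$. The claim follows because $P$ is nonexpansive and $P(x)=x$. ∎

Fix $\delta,\eta\in(0,1)$ and $0<\alpha_{\min}\le\alpha_{\max}$. The following is the monotone form of the step in [17].

**Gradient projection step at a nonstationary point $x$.**

1. Choose $\alpha\in[\alpha_{\min},\alpha_{\max}]$ and set $d=d^\alpha(x)$.
2. Let $s$ be the largest of $1,\eta,\eta^2,\ldots$ with $f(x+sd)\le f(x)+\delta s\,g(x)^{\mathsf T}d$.
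3. Output $z=x+sd$.

**Lemma 2.2.** *Let $\mathcal K\subset\Omega$ be compact and convex, and consider steps for which $x$ and $x+d$ lie in $\mathcal K$.*

(i) *For each $\epsilon>0$ there is $\bar\Delta>0$ such that $f(x)-f(z)\ge\bar\Delta$ whenever $E(x)\ge\epsilon$.*

(ii) *If $g$ has Lipschitz constant $\lambda>0$ on $\mathcal K$, then $f(x)-f(z)\ge c_0E(x)^2$, where*

$$c_0=\frac{\delta\min\{1,\alpha_{\min}\}^2}{\alpha_{\max}}\min\left\{1,\frac{\eta(1-\delta)}{\lambda\alpha_{\max}}\right\}.$$

*Proof.* Let $\omega$ be the modulus of continuity of $g$ on $\mathcal K$. For $s\in(0,1]$, P2 gives

$$f(x+sd)-f(x)-\delta s\,g(x)^{\mathsf T}d\le s\|d\|\left(\omega(s\|d\|)-\frac{(1-\delta)\|d\|}{\alpha_{\max}}\right).$$

If the right side is nonpositive for all $s\le\bar s$, then the chosen $s$ is at least $\min\{1,\eta\bar s\}$. By P2 and P3,

$$f(x)-f(z)\ge\delta\min\{1,\eta\bar s\}\min\{1,\alpha_{\min}\}^2E(x)^2/\alpha_{\max}.$$

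For (i), take $\bar s>0$ with $\omega(\bar s\operatorname{diam}\mathcal K)\le(1-\delta)\min\{1,\alpha_{\min}\}\epsilon/\alpha_{\max}$. For (ii), take $\bar s=(1-\delta)/(\lambda\alpha_{\max})$. ∎

## 3. The active set algorithm

The UA may be any procedure with the following properties. They are the polyhedral form of U1–U3 in [17]. The initial Wolfe search U4 required there is not needed.

**UA requirements.**

- U1. $x_{k+1}\in\Omega$ and $f(x_{k+1})\le f(x_k)$.
- U2. $x_{k+1}\in F(x_k)$.
- U3. If the UA runs indefinitely without a restart and $F(x_k)$ is constant, then $\liminf_k e(x_k)=0$.

Given the starting point $x_0\in\Omega$, define the weight

$$w(x)=1+\|x-x_0\|^2.$$

**TASA parameters.**

- $\epsilon\ge0$, the stopping tolerance
- $\mu_0\in(0,1]$, the initial ratio for comparing $e$ with $E$
- $\tau_0>0$, the initial threshold
- $\rho\in(0,1)$, the reduction factor

**Threshold active set algorithm (TASA).**

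Set $k=0$, $\mu=\mu_0$, $\tau=\tau_0$, and start the UA at $x_0$. While $E(x_k)>\epsilon$:

1. If $e(x_k)<\mu E(x_k)$ and $w(x_k)e(x_k)<\tau$, compute a *trial point* $z_k$ by a gradient projection step at $x_k$, set $\Delta_k=f(x_k)-f(z_k)$, and do the following.
   - a. If $\Delta_k<\tau$, set $\tau=\rho\Delta_k$.
   - b. If $w(x_k)e(x_k)<\tau$ still holds, *accept*: set $x_{k+1}=z_k$, restart the UA at $x_{k+1}$, and go to step 3.
   - c. Otherwise *reject*: discard $z_k$ and set $\mu=\rho\mu$.
2. Let $x_{k+1}$ be the next UA iterate. If $F(x_{k+1})\ne F(x_k)$, restart the UA at $x_{k+1}$.
3. Set $k=k+1$.

The comparison of $e$ with $\mu E$ and the reduction of $\mu$ are adapted from the ASA. The threshold and the weight are the new elements. Iteration $k$ is a *return* if its trial point is accepted. The *threshold of the return* is the value of $\tau$ in step 1b, and its *face* is $F(x_k)$.

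**Lemma 3.1.** *Suppose U1 and U2 hold.*

(i) *Let $k_1<\cdots<k_N$ be any returns, not necessarily consecutive, with thresholds $\tau_1,\ldots,\tau_N$. Then $\tau_1\ge\cdots\ge\tau_N>0$ and*

$$w(x_{k_j})e(x_{k_j})<\tau_j\quad(j\le N),\qquad f(x_{k_j})-f(x_{k_{j+1}})\ge\tau_j\quad(j<N).\tag{3.1}$$

(ii) *The face of a return is never $\Omega$.*

(iii) *If a run has $N<\infty$ returns in all, then the UA is started at most $(n+1)(N+1)$ times. If this run is infinite, all but finitely many iterates come from one uninterrupted run of the UA with $F(x_k)$ constant.*

*Proof.* The values $f(x_k)$ and $\tau$ never increase, and $\tau$ stays positive because $\Delta_k>0$. After step 1a we have $\tau\le\Delta_k$. Together with step 1b, this gives (i). Part (ii) follows from P4 and $\mu\le1$. By U2, each restart in step 2 lowers $\dim F(x_k)$. Thus at most $n$ such restarts occur in each of the $N+1$ stretches delimited by the returns, which gives (iii). ∎

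## 4. Global convergence

If the iterates are bounded, then by P3 there is a compact convex set $\mathcal K\subset\Omega$ containing $x_k$ and $x_k+d^\alpha(x_k)$ for all $k$ and all $\alpha\in[\alpha_{\min},\alpha_{\max}]$. We say that $\mathcal K$ *encloses the run*. The iterates are bounded, for example, when $\{x\in\Omega:f(x)\le f(x_0)\}$ is bounded.

**Theorem 4.1.** *Suppose U1–U3 hold and $\mathcal K$ encloses the run.*

(i) *Either the TASA terminates, or $\epsilon=0$ and $\liminf_kE(x_k)=0$.*

(ii) *If $\epsilon>0$ and $g$ is Lipschitz continuous on $\mathcal K$, then throughout the run*

$$\tau\ge\tau_\epsilon:=\min\{\tau_0,\rho c_0\epsilon^2\},\tag{4.1}$$

*and at most $\log(\tau_0/\tau_\epsilon)/\log(1/\rho)$ trial points are rejected.*

*Proof.* A rejection can occur only if step 1a has just changed $\tau$, and the new value is then less than $\rho$ times the old one. Hence, if $\Delta_k\ge\bar\Delta>0$ at every trial, then $\tau\ge\bar\tau:=\min\{\tau_0,\rho\bar\Delta\}$ throughout, and there are at most $\log(\tau_0/\bar\tau)/\log(1/\rho)$ rejections. Part (ii) now follows from Lemma 2.2(ii).

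If (i) fails, the run is infinite and $E(x_k)\ge\epsilon'>0$ for all $k$. By Lemma 2.2(i), $\Delta_k\ge\bar\Delta>0$ at every trial, so there are finitely many rejections. There are also finitely many returns, since $f$ is bounded below on $\mathcal K$. For large $k$, therefore, $\mu$ and $\tau$ are constant and the test in step 1 fails. This gives

$$e(x_k)\ge\min\{\mu\epsilon',\ \tau/\max\nolimits_{\mathcal K}w\}>0,$$

which contradicts U3 and Lemma 3.1(iii). ∎

Unlike [17, Thm. 4.1], part (i) assumes bounded iterates. On the other hand, it needs no Lipschitz condition.

## 5. Local convergence

We next verify that the TASA keeps the local properties of the ASA. Let $x^*$ be stationary, and let $\mathcal N(x^*)$ be the normal cone to $\Omega$ at $x^*$. Its linear span is $V(F(x^*))^\perp$. The point $x^*$ is *nondegenerate* if $-g(x^*)$ lies in the relative interior of $\mathcal N(x^*)$. For a box, this is strict complementarity.

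The *second-order sufficient condition* holds at $x^*$ if $f$ is $C^2$ near $x^*$ and, for some $\gamma>0$,

$$(x-x^*)^{\mathsf T}\nabla^2f(x^*)(x-x^*)\ge\gamma\|x-x^*\|^2\quad\text{whenever }x\in\Omega,\ g(x^*)^{\mathsf T}(x-x^*)=0.\tag{5.1}$$

Since only feasible directions are involved, (5.1) is weaker than the strong condition [17, (5.19)].

**Lemma 5.1.** *If $x\in\Omega$ is sufficiently close to a stationary point $x^*$ and $e(x)<E(x)$, then $x^*\in F(x)$ and $\Pi_{F(x)}g(x^*)=0$. In particular, $g(x^*)^{\mathsf T}(x-x^*)=0$.*

*Proof.* There are finitely many faces. Those that omit $x^*$ are at a positive distance from it. If $\Pi_Fg(x^*)\ne0$, then $\|\Pi_Fg(x)\|>E(x)$ near $x^*$, because $E(x^*)=0$. ∎

**Theorem 5.2.** *Suppose U1 and U2 hold and the TASA with $\epsilon=0$ generates an infinite sequence converging to a stationary point $x^*$. If $x^*$ is nondegenerate or satisfies the second-order sufficient condition, then only finitely many trial points are computed. Hence the TASA eventually executes only the UA, without restarts.*

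*Proof.* Let $x=x_k$ be an iterate at which a trial point is computed, with $k$ large. Then $e(x)<E(x)$, so Lemma 5.1 applies.

*Case 1. $x^*$ is nondegenerate.* Put $F=F(x^*)$. The linear function $v\mapsto v^{\mathsf T}(x-x^*)$ is nonpositive on $\mathcal N(x^*)$ and vanishes at the relative interior point $-g(x^*)$. It therefore vanishes on the whole cone, so $x-x^*\in V(F)$ and $x\in F$. Since also $x^*\in F(x)$, we have $F(x)=F$.

For large $k$, the point $\hat x=x-\Pi_Fg(x)$ lies in the relative interior of $F$, so $\mathcal N(\hat x)=\mathcal N(x^*)$. The vector $x-g(x)-\hat x$ lies in $V(F)^\perp$ and is close to $-g(x^*)$, so it belongs to this cone. Thus $P(x-g(x))=\hat x$ and $E(x)=e(x)$, a contradiction.

*Case 2. Condition (5.1) holds.* By Lemma 5.1, (5.1), and the continuity of the Hessian,

$$e(x)\|x-x^*\|\ge g(x)^{\mathsf T}(x-x^*)=(g(x)-g(x^*))^{\mathsf T}(x-x^*)\ge\tfrac\gamma2\|x-x^*\|^2.$$

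Let $\lambda$ be a Lipschitz constant for $g$ near $x^*$. Then $E(x)\le(2+\lambda)\|x-x^*\|$, and Lemma 5.1 gives $f(x)-f(x^*)\le\frac\lambda2\|x-x^*\|^2$. Hence there are constants $c_1,c_2>0$ with

$$E(x)\le c_1e(x),\qquad f(x)-f(x^*)\le c_2e(x)^2.$$

By the first inequality, a trial at large $k$ requires $\mu>1/c_1$. Each rejection multiplies $\mu$ by $\rho$, so there are finitely many rejections. If the trial is accepted, then

$$e(x)<\tau\le\Delta_k\le f(x)-f(x^*)\le c_2e(x)^2,$$

so $e(x)>1/c_2$. This is impossible for large $k$, since $e(x)<E(x_k)\to0$. ∎

## 6. The number of restarts

From now on, nothing is assumed about a limit point. By Lemma 3.1(iii), it is enough to count returns.

### 6.1. Polynomial problems

Besides Sard's theorem for $C^\infty$ maps, we use two classical facts.

- *Bézout's inequality* [4, sect. 11.5]. For a square system of real polynomial equations, the number of solutions with nonsingular Jacobian is at most the product of the degrees.
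- *The area formula* [15, sect. 3.2]. If $u$ is a smooth real function on a one-dimensional submanifold $\Gamma$ of Euclidean space and $S\subset\Gamma$ is a Borel set, then $\int_S|du|=\int_{\mathbb R}|S\cap u^{-1}(t)|\,dt$.

**Lemma 6.1.** *Let $p$ be a polynomial on $\mathbb R^m$ of degree at most $D$, where $D\ge1$. Suppose $y_1,\ldots,y_N\in\mathbb R^m$ and $\tau_1\ge\cdots\ge\tau_N>0$ satisfy*

$$(1+\|y_j\|^2)\|\nabla p(y_j)\|<\tau_j\quad(j\le N),\qquad p(y_j)-p(y_{j+1})\ge\tau_j\quad(j<N).\tag{6.1}$$

*Then $N\le(1+\pi m)(2D+1)^m$.*

*Proof.* If $m=0$, then $N\le1$. Let $m\ge1$, and put $B=(2D+1)^m$ and $t_j=p(y_j)$.

*Step 1. A perturbation.* For $\nu>0$ and $c\in\mathbb R^m$, define

$$G_c(y)=(1+\|y\|^2)^2\|\nabla p(y)\|^2+\nu\|y-c\|^2.$$

Fix $\nu$ so small that $G_c(y_j)<\tau_j^2$ for all $j$ whenever $\|c\|\le1$. Note that $\nabla G_c=\nabla G_0-2\nu c$. By Sard's theorem, there is $c$ with $\|c\|\le1$ such that $2\nu c$ is a regular value of both maps

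$$y\mapsto\nabla G_0(y),\qquad(y,\zeta)\mapsto\nabla G_0(y)-\zeta\nabla p(y),\quad\zeta\in\mathbb R.$$

Write $G=G_c$. This is a coercive polynomial of degree at most $2D+2$. Its critical points are nondegenerate, so by Bézout's inequality

$$G\text{ has at most }B\text{ critical points.}\tag{6.2}$$

Moreover,

$$\Gamma=\{(y,\zeta):\nabla G(y)=\zeta\nabla p(y)\}$$

is either empty or a smooth one-dimensional submanifold of $\mathbb R^{m+1}$.

*Step 2. The weighted length of $\Gamma$.* Let $y^{(i)}$ denote the $i$th coordinate of $y$. Almost every $s\in\mathbb R$ is a regular value of $y^{(i)}$ restricted to $\Gamma$. For such $s$, the points of $\Gamma$ with $y^{(i)}=s$ are nonsingular solutions of a system of $m$ equations of degree at most $2D+1$ and one linear equation. There are at most $B$ of them. The area formula with $u=\arctan y^{(i)}$ gives

$$\int_\Gamma\frac{|dy^{(i)}|}{1+(y^{(i)})^2}\le\pi B.$$

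Summing over $i$, we obtain

$$\int_\Gamma\frac{\|dy\|}{1+\|y\|^2}\le\pi mB.\tag{6.3}$$

Call an index $j<N$ *passable* if, for each $t\in(t_{j+1},t_j)$, there is $y$ with $p(y)=t$ and $G(y)\le\tau_j^2$. Otherwise call it *blocked*.

*Step 3. At most $\pi mB$ indices are passable.* Let $j$ be passable, and put

$$\Gamma_j=\{(y,\zeta)\in\Gamma:\ t_{j+1}<p(y)<t_j,\ G(y)\le\tau_j^2\}.$$

Let $t\in(t_{j+1},t_j)$ be a regular value of $p$. By coercivity, $G$ attains its minimum on $\{p=t\}$ at some point $y$, and $G(y)\le\tau_j^2$. The Lagrange multiplier rule yields $\zeta$ with $(y,\zeta)\in\Gamma_j$. Thus the values of $p$ on $\Gamma_j$ include almost every point of $(t_{j+1},t_j)$.

On $\Gamma_j$ we have $\|\nabla p(y)\|\le\tau_j/(1+\|y\|^2)$. By (6.1) and the area formula,

$$\tau_j\le t_j-t_{j+1}\le\int_{\Gamma_j}|dp|\le\tau_j\int_{\Gamma_j}\frac{\|dy\|}{1+\|y\|^2}.$$

Each $\Gamma_j$ therefore contributes at least 1 to the integral in (6.3). These sets are disjoint, and the claim follows.

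*Step 4. At most $B-1$ indices are blocked.* Let $j_1<\cdots<j_b$ be the blocked indices. For each $\ell$, choose $s_\ell\in(t_{j_\ell+1},t_{j_\ell})$ such that

$$G>\tau_{j_\ell}^2\quad\text{on }\{p=s_\ell\}.\tag{6.4}$$

Set $s_0=+\infty$, $s_{b+1}=-\infty$, and $j_{b+1}=N$. For $1\le\ell\le b+1$, the closed set

$$S_\ell=\{y:s_\ell\le p(y)\le s_{\ell-1}\}$$

contains $y_{j_\ell}$, and $G(y_{j_\ell})<\tau_{j_\ell}^2$.

If $\ell\le b$, then (6.4) gives $G>\tau_{j_\ell}^2$ on $\{p=s_\ell\}$. If $\ell\ge2$, it gives $G>\tau_{j_{\ell-1}}^2\ge\tau_{j_\ell}^2$ on $\{p=s_{\ell-1}\}$. Hence the minimum of $G$ over $S_\ell$ is attained in the open set $\{s_\ell<p<s_{\ell-1}\}$, at a critical point of $G$. These $b+1$ open sets are disjoint, so $b+1\le B$ by (6.2).

Steps 3 and 4 give $N-1\le\pi mB+B-1$. ∎

*Remark.* The lemma fails without the ordering of the $\tau_j$. Take $p(y)=-y^2$, $y_{j+1}=3\sqrt{y_j}$, and $\tau_j=8y_j$. Then (6.1) holds as long as $0<y_j\le1$, and $N$ is arbitrarily large when $y_1$ is small. This is why the TASA remembers its threshold instead of simply comparing $w(x_k)e(x_k)$ with $\Delta_k$.

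We can now prove the main result.

**Theorem 6.2.** *Let $f$ be a polynomial of degree at most $D$, where $D\ge1$, and suppose U1 and U2 hold. For every starting point and every choice of the parameters, including $\epsilon=0$, the number $N$ of returns made by the TASA satisfies*

$$N\le\sum_{F\ne\Omega}(1+\pi\dim F)(2D+1)^{\dim F},\tag{6.5}$$

*where the sum is over the proper faces of $\Omega$. If $\Omega$ is a box, bounded or not, then*

$$N\le2\pi n^2(2D+3)^{n-1}.\tag{6.6}$$

*The UA is started at most $(n+1)(N+1)$ times. Unless the TASA terminates, all iterates after the last start are generated by the UA on one face.*

*Proof.* Fix a face $F$ of dimension $m$. Let $\bar x$ be the orthogonal projection of $x_0$ onto the affine hull of $F$, and let the columns of $Q$ be an orthonormal basis of $V(F)$. Put $p(y)=f(\bar x+Qy)$. If $x=\bar x+Qy$ and $F(x)=F$, then

$$\|\nabla p(y)\|=e(x),\qquad1+\|y\|^2\le w(x).$$

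By (3.1), every finite set of returns with face $F$ satisfies (6.1). Lemma 6.1 therefore bounds the number of returns with this face. Summing over $F$ and using Lemma 3.1(ii) gives (6.5).

A box has at most $\binom nm2^{n-m}$ faces of dimension $m$, and $1+\pi m\le\pi n$ for $m<n$. Hence

$$N\le\pi n\sum_{m=0}^{n-1}\binom nm2^{n-m}(2D+1)^m=\pi n\left[(2D+3)^n-(2D+1)^n\right]\le2\pi n^2(2D+3)^{n-1}.$$

The remaining assertions are Lemma 3.1(iii). ∎

If U3 also holds and the iterates are bounded, then by Theorem 4.1 an infinite final run of the UA has a cluster point that is stationary for (1.1).

### 6.2. Definable problems

Fix an o-minimal structure on the real field [13, 14]. The semialgebraic sets form one such structure. A larger one contains the exponential function and the restrictions of analytic functions to compact cubes. Derivatives and infima of definable functions are definable. We use two further facts [13, Chaps. 3, 6, 7].

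- *Definable choice.* A definable family of nonempty sets has a definable selection.
- *Uniform monotonicity.* For a definable family of functions $u_\theta:J_\theta\to\mathbb R$, with $J_\theta\subset\mathbb R$, there is an integer $M$ with the following property. For each $\theta$, at most $M$ points can be removed from $\mathbb R$ so that each remaining open interval either misses $J_\theta$, or lies in $J_\theta$ with $u_\theta$ being $C^1$ and monotone on it.

**Theorem 6.3.** *Let $\mathcal O\subset\mathbb R^n$ be open and definable, and let $\{f_a\}$ be a family of $C^1$ functions on $\mathcal O$ such that $(a,x)\mapsto f_a(x)$ is definable. There is a number $N^*$, depending only on the family and on $\Omega$, with the following property. If $f=f_a$ on $\Omega\cap\mathcal O$ for some $a$, and U1 and U2 hold, then the TASA makes at most $N^*$ returns with $x_k\in\mathcal O$.*

*Proof.* Fix a face $F$, and treat $\theta=(a,x_0,\nu)$, with $\nu>0$, as a parameter. Put $W(x)=w(x)\|\Pi_F\nabla f_a(x)\|$. For $t\in J:=f_a(F\cap\mathcal O)$, define

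$$\psi(t)=\inf\{W(x):x\in F\cap\mathcal O,\ f_a(x)=t\}.$$

Choose $X(t)\in F\cap\mathcal O$, definably in $(\theta,t)$, such that

$$f_a(X(t))=t,\qquad W(X(t))\le\psi(t)+\nu.$$

Apply uniform monotonicity to $\psi$ and to the coordinates of $X$. There is $M$, independent of $\theta$, such that after at most $M$ points are removed, all these functions are $C^1$ and monotone on each remaining interval $I$ that meets $J$. On such an interval,

$$\int_I\frac{\|X'(t)\|}{w(X(t))}\,dt\le\sum_{i=1}^n\int_I\frac{|X_i'(t)|}{1+(X_i(t)-x_{0i})^2}\,dt\le\pi n.\tag{6.7}$$

Consider $N$ returns in $\mathcal O$ with face $F$, function values $t_1>\cdots>t_N$, and thresholds $\tau_1,\ldots,\tau_N$. Take $\nu=\tau_N$. By (3.1), $\psi(t_j)<\tau_j$.

At most $2M$ of the intervals $[t_{j+1},t_j]$ contain a removed point. On any other one, $\psi$ is monotone, so $\psi<\tau_j$ and $W(X(t))\le2\tau_j$. Since $X'(t)\in V(F)$,

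$$1=\nabla f_a(X(t))^{\mathsf T}X'(t)\le2\tau_j\frac{\|X'(t)\|}{w(X(t))}.$$

As $t_j-t_{j+1}\ge\tau_j$, this interval contributes at least $1/2$ to one of the at most $M+1$ integrals (6.7). Hence $N-1\le2M+2\pi n(M+1)$. Summing over the faces completes the proof. ∎

For example, consider least squares fitting of a model of fixed form, built from polynomials and exponentials, to a fixed number of observations over a given polyhedron. The number of restarts has a bound that does not depend on the data.

**Corollary 6.4.** *If $f$ is real analytic on a neighborhood of $\Omega$, U1 and U2 hold, and the iterates are bounded, then the UA is restarted finitely many times.*

*Proof.* Cover the closure of the set of iterates by finitely many open cubes whose closures lie in the domain of analyticity. Apply Theorem 6.3 on their union, and then Lemma 3.1(iii). ∎

### 6.3. Smooth problems

For a function that is merely smooth, the number of returns can be infinite, as section 7 shows. When the iterates are bounded, Lemma 2.2(ii) gives the usual estimate $O(\epsilon^{-2})$. The next theorem improves this estimate whenever $r\ge n$, although the gradient projection step uses only first derivatives and $r$ is not an input.

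**Theorem 6.5.** *Let $f$ be $C^r$ with $r\ge2$, let U1–U3 hold, and let $0<\epsilon\le1$. Suppose $\mathcal K$ encloses the run, and the derivatives of $f$ of orders $2$ and $r$ have operator norm at most $\Lambda>0$ on $\mathcal K$. Then the TASA terminates after at most*

$$C\epsilon^{-2(n-1)/r}$$

*returns. The constant $C$ depends only on $n$, $r$, $\Lambda$, the diameter $R$ of $\mathcal K$, the number of faces of $\Omega$, and the algorithm parameters other than $\epsilon$.*

*Proof.* By Theorem 4.1, the run terminates and all thresholds are at least $\tau_\epsilon$. Put

$$h=\min\left\{\tfrac18,\ \left(\frac{\tau_\epsilon}{8\Lambda}\right)^{1/r}\right\}.$$

Let $F$ be a proper face of dimension $m\le n-1$. By comparison of volumes, a maximal $h$-separated subset of $F\cap\mathcal K$ has at most $(1+2R/h)^m$ points. The balls of radius $h$ about these points cover $F\cap\mathcal K$.

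Fix one center $\bar x$. Write the points of $F\cap\mathcal K$ in its ball as $x=\bar x+hQy$, where $\|y\|\le1$ and the columns of $Q$ are an orthonormal basis of $V(F)$. Let $p$ be the Taylor polynomial of order $r-1$ of $y\mapsto f(\bar x+hQy)$ at $0$. Since $\mathcal K$ is convex, at these points

$$|f(x)-p(y)|\le\Lambda h^r\le\tau_\epsilon/8,\qquad\|hQ^{\mathsf T}g(x)-\nabla p(y)\|\le\Lambda h^r\le\tau_\epsilon/8.$$

List in order the returns with face $F$ that lie in this ball, with coordinates $y_j$ and thresholds $\tau_j\ge\tau_\epsilon$. From (3.1) and $w\ge1$,

$$(1+\|y_j\|^2)\|\nabla p(y_j)\|<2\left(h\tau_j+\frac{\tau_\epsilon}8\right)\le\frac{\tau_j}2,\qquad p(y_j)-p(y_{j+1})\ge\tau_j-\frac{\tau_\epsilon}4\ge\frac{\tau_j}2.$$

Lemma 6.1 applies with thresholds $\tau_j/2$ and $D=r-1$. Hence the number of returns with face $F$ is at most

$$(1+\pi m)(2r-1)^m(1+2R/h)^m.$$

By (4.1), $h$ is at least a constant multiple of $\epsilon^{2/r}$. Summing over the proper faces gives the result. ∎

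## 7. Lower bounds

We now show that the orders in Theorems 6.2 and 6.5 cannot be lowered by a different branching rule when only U1–U3 are known about the UA. The UA below is built for this purpose, and no claim is made about particular solvers such as the conjugate gradient method.

Let $n\ge2$, $m=n-1$, and $\Omega=[0,1]^n$. Fix an integer $q\ge1$. A *two-phase method* is any iteration with the following properties.

- T1. Each $x_{k+1}$ is either a UA iterate or a gradient projection iterate $x_k+s\,d^\alpha(x_k)$, with $s\in(0,1]$ and $\alpha\in(0,\alpha_{\max}]$.
- T2. At most $q$ consecutive iterates are gradient projection iterates in the interior of $\Omega$.

The TASA qualifies with $q=1$ by Lemma 3.1(ii). The branching rules of the ASA qualify with $q=n_1+1$, where $n_1$ is the parameter in [17, Fig. 3.1]. Put $\beta=q\alpha_{\max}$, and write $x=(y,t)$ with $y\in[0,1]^m$.

**Lemma 7.1.** *Let $f(y,t)=\varphi(y)-\sigma(y)t$, where $\varphi$ and $\sigma$ are $C^\infty$. Let $\xi_1,\xi_2,\ldots\in(0,1)^m$ be a sequence of length $N\le\infty$, and put $\sigma_j=\sigma(\xi_j)$. Suppose that*

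$$\nabla\varphi(\xi_j)=\nabla\sigma(\xi_j)=0,\qquad0<\sigma_j\le\frac1{1+\beta},\qquad\varphi(\xi_j)-\varphi(\xi_{j+1})\ge\beta\sigma_j^2,\tag{7.1}$$

*the last condition being imposed for $j<N$. Then there is a UA satisfying U1–U3 with the following property. In every two-phase method started at $(\xi_1,0)$, an iterate reached with $i<N$ gradient projection steps satisfies $E=\sigma_j$ for some $j\le i+1$.*

*Proof.* Let $\lambda>0$ be a Lipschitz constant for $g$ on $\Omega$. For $j<N$ and $0<t\le\beta\sigma_j$, let the UA map $(\xi_j,t)$ to $(\xi_{j+1},0)$. Let it map every other $x$ to the projection of $x-g(x)/\lambda$ onto $F(x)$.

A step of the first kind starts in the interior of $\Omega$ and, by (7.1), does not increase $f$. Thus both kinds of step satisfy U1 and U2. If $F(x_k)=F$ throughout a run, then all steps are of the second kind and $x_{k+1}=x_k-\Pi_Fg(x_k)/\lambda$. Each step lowers $f$ by at least $e(x_k)^2/(2\lambda)$, which gives U3.

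At $(\xi_j,t)$ with $0\le t\le\beta\sigma_j$, the gradient is $(0,-\sigma_j)$, and $E=\min\{\sigma_j,1-t\}=\sigma_j$. The UA leaves $(\xi_j,0)$ fixed. A gradient projection step leaves $\xi_j$ unchanged and increases $t$ by a positive amount that is at most $\alpha_{\max}\sigma_j$.

By T2, at most $q$ such steps follow $(\xi_j,0)$ before the UA is called. At that time $0<t\le\beta\sigma_j$, and the UA moves to $(\xi_{j+1},0)$ if $j<N$. Thus each increase of $j$ costs at least one gradient projection step, and the claim follows by induction. ∎

**Theorem 7.2.** *In each case below, there are a starting point and a UA satisfying U1–U3 for which the assertion holds for every two-phase method.*

(i) *For each $D\ge2$, there are a polynomial $f$ of degree $D$ and a number $\sigma>0$ such that at least $(D-1)^{n-1}$ gradient projection steps are needed to reach $E<\sigma$.*

(ii) *For each integer $r\ge n$, there are constants $c,\Lambda>0$ with the following property. For every sufficiently small $\epsilon>0$, there is a $C^\infty$ function $f$, whose derivatives of orders $1,\ldots,r$ are bounded by $\Lambda$ on $\Omega$, such that at least $c\,\epsilon^{-2(n-1)/r}$ gradient projection steps are needed to reach $E\le\epsilon$.*

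(iii) *For $n=2$, there is a $C^\infty$ function $f$ such that $\inf_kE(x_k)>0$ unless infinitely many gradient projection steps are taken.*

*Proof.* In each case we verify (7.1).

(i) Let $u$ be a univariate polynomial of degree $D$ whose derivative has $D-1$ simple zeros in $(0,1)$. Then $\varphi_0(y)=\sum_{\kappa=1}^mu(y^{(\kappa)})$ has $(D-1)^m$ nondegenerate critical points $\xi$ in $(0,1)^m$. Choose $v$ so that the numbers $v^{\mathsf T}\xi$ are distinct, and put $\varphi(y)=\varphi_0(y)+\nu v^{\mathsf T}y$.

For small $\nu>0$, the critical points persist by the implicit function theorem. Their values $\varphi_0(\xi)+\nu v^{\mathsf T}\xi+O(\nu^2)$ are distinct. List them in order of decreasing value, and let $\sigma$ be a sufficiently small positive constant.

(ii) Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $L\ge1$ be an integer. For $i=\sum_{\ell=0}^{L-1}b_\ell2^\ell$ with binary digits $b_\ell$, put

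$$v_i=\sum_{\ell=0}^{L-1}b_\ell2^{m\ell}.$$

For $1\le i<2^L$, let $\ell(i)$ be the number of trailing binary zeros of $i$. Then $0<v_i-v_{i-1}\le2^{m\ell(i)}$, and exactly $2^{L-\ell-1}$ indices have $\ell(i)=\ell$. Since $r>m$, the number $a=1-2^{m/r-1}$ is positive. Define

$$\vartheta=(a2^{-L})^r,\qquad h_i=(\vartheta\,2^{m\ell(i)})^{1/r}.$$

Then

$$\sum_ih_i=\frac a2\sum_{\ell=0}^{L-1}2^{(m/r-1)\ell}\le\frac12.$$

Hence the points $s_0=1/4$ and $s_i=s_{i-1}+h_i$ lie in $[1/4,3/4]$. Put

$$u(s)=\vartheta\sum_{i=1}^{2^L-1}(v_i-v_{i-1})\,\chi\!\left(\frac{s-s_{i-1}}{h_i}\right),\qquad\varphi(y)=\sum_{\kappa=1}^m2^{\kappa-1}u(y^{(\kappa)}).$$

On $[s_{i-1},s_i]$ and for $1\le k\le r$,

$$|u^{(k)}|\le h_i^{r-k}\max|\chi^{(k)}|\le\max|\chi^{(k)}|.$$

Outside these intervals $u$ is locally constant. Thus the derivatives of $\varphi$ of orders $1,\ldots,r$ are bounded independently of $L$.

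We have $u(s_i)=\vartheta v_i$ and $u'(s_i)=0$. The $2^{mL}$ points $(s_{i_1},\ldots,s_{i_m})$ are therefore critical for $\varphi$, with values $\vartheta\sum_\kappa2^{\kappa-1}v_{i_\kappa}$. The last sum interleaves the binary digits of $i_1,\ldots,i_m$, so it takes each of the values $0,1,\ldots,2^{mL}-1$ exactly once. When the points are listed by decreasing value, consecutive values differ by $\vartheta$.

Take $\sigma\equiv2\epsilon$, and let $L$ be the largest integer with $\vartheta\ge4\beta\epsilon^2$. For small $\epsilon$, we have $L\ge1$ and (7.1) holds. By the maximality of $L$,

$$N=2^{mL}>(a/2)^m(4\beta\epsilon^2)^{-m/r}.$$

(iii) With $\chi$ as above, put

$$\varphi(y)=\sum_{i\ge1}2^{-i^2}\chi(2^{i+1}y-1),\qquad\sigma=\frac{\varphi}{1+\beta},\qquad\xi_j=2^{-j}.$$

The series and all its termwise derivatives converge uniformly, so $\varphi$ is $C^\infty$. We have $\varphi'(\xi_j)=0$ and $0<\varphi(\xi_j)=\sum_{i\ge j}2^{-i^2}\le2^{1-j^2}\le1$. Since $4\beta\le(1+\beta)^2$,

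$$\beta\sigma_j^2\le2^{-2j^2}\le2^{-j^2}=\varphi(\xi_j)-\varphi(\xi_{j+1}).$$

Thus (7.1) holds with $N=\infty$. ∎

## 8. Conclusions

A nonincreasing threshold, shared by the gradient on the face and the decrease in the cost, turns the local theorem of Hager and Zhang into a global count. Let $n,D\ge2$, and consider all polynomials of degree at most $D$ on the unit cube, all starting points, and all UAs satisfying U1–U3. The worst-case number of returns of the TASA with $\epsilon=0$ lies between $(D-1)^{n-1}$ and $2\pi n^2(2D+3)^{n-1}$. For $C^r$ functions on the cube with $r\ge n$ and a sufficiently large fixed bound on the derivatives, the worst case has exact order $\epsilon^{-2(n-1)/r}$.

The bounds grow exponentially with $n$ and do not limit the work of the UA on a face. Indeed, the threshold may require the face gradient to be reduced to order $\epsilon^2$. We have not tested the method numerically. Whether specific solvers admit smaller bounds is left open.

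## Appendix. A quartic for which the ASA does not settle

We show that the conclusion of [17, Thm. 5.7] can fail for a polynomial, with a UA satisfying all four requirements U1–U4 of [17]. Write $x=(y,t)$, and let

$$\Omega=\{(y,t):t\ge0\},\qquad f(y,t)=y^4+(t-y^2)^2.$$

The level sets are compact, and the origin is the only stationary point. On the boundary, $g(y,0)=(8y^3,-2y^2)$, so

$$0<e(y,0)\le4|y|\,E(y,0)\qquad(y\ne0).\tag{A.1}$$

Let the first UA step after each start be the projected Wolfe step prescribed by U4. Let each later step map $(y,t)$ to $(y/2,0)$. Since $f(y/2,0)=y^4/8\le f(y,t)$, requirements U1–U4 hold. Run the ASA with $\epsilon=0$, the monotone reference value, $\alpha_{\min}<\alpha_{\max}$, and a starting point with $y\ne0$.

The stepsizes can be chosen so that $y\ne0$ at every iterate. In a gradient projection step, only countably many initial stepsizes can lead to $y=0$. In a Wolfe step, at most one stepsize does so, while the admissible stepsizes contain an interval. To see the latter, note that the line search function $\phi$ in [17, (3.2)] is nonnegative and piecewise polynomial, with $\phi'(0)<0$. Both Wolfe inequalities hold strictly at a global minimizer of $\phi(\alpha)-\delta\alpha\phi'(0)$ over $\alpha\ge0$, and hence on an interval to its right.

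With these choices the ASA never terminates. By [17, Thm. 4.1], a subsequence converges to the origin. Since $f(x_k)$ is monotone, $f(x_k)\to0$, and so $x_k\to0$.

Suppose that from some point on only the UA were executed, without restarts. Then $\mu$ would be fixed, and the iterates would eventually be of the form $(y,0)$ with $y\to0$. By (A.1), the test $e<\mu E$ in step 2a of the ASA would be met, forcing a branch to gradient projection. This is a contradiction.
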